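\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\bc}{\mathbf c}
\newcommand{\bu}{\mathbf u}
\newcommand{\Arb}{\mathbf A_{\rm rb}}
\newcommand{\Frb}{\mathbf F_{\rm rb}}
\newcommand{\wrb}{w_{\rm rb}}

\title{Convergence of Reduced-Basis Deep Operator Learning\\
from Finitely Many Parameter Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RB--DeepONet learns the reduced-basis (RB) coefficients of a parametric elliptic PDE by minimizing a Galerkin residual at $N_s$ random parameters. Wang and Lin proved mean-square convergence to the RB--Galerkin solution when first $N_s$ and then the network size tend to infinity. Their estimates, and later ones for related methods, contain an additive Monte Carlo error. We remove this error for branch networks with analytic Pfaffian activations, such as GELU and $\tanh$. Let $P$ be the number of network parameters. If the hidden pre-activations are bounded on the training set, as under batch normalization, then $2P+1$ samples make training quasi-optimal in the energy norm, uniformly over the parameter domain. The weights may be unbounded or degenerate, and the PDE need only depend continuously on its parameters. For polynomial parameter dependence we prove two further results. Networks bounded on a complex neighborhood of the parameter domain converge uniformly at the rate $\exp(-e^{cN_s})$, using $N_s=P+2$ samples. With a rational activation both limits are unnecessary: for one fixed architecture and $P+2$ samples, almost surely every minimizing sequence converges to the RB--Galerkin solution.
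\end{abstract}

\section{Introduction}

The reduced basis method replaces a large finite element system by a Galerkin system of small dimension $N$ \cite{HRS}. RB--DeepONet, introduced by Wang and Lin \cite{WL}, uses the reduced basis as the trunk of a DeepONet \cite{Lu}. A branch network predicts the $N$ coefficients. It is trained without labels, by minimizing the reduced residual at $N_s$ random points of a parameter domain $\D\subset\R^p$.

The main theorem of \cite{WL} (Theorem~4.5 there) concerns nested, uniformly bounded, dense network classes of finite pseudo-dimension. It states that the prediction $\widehat w_{n,N_s}$ trained in the $n$-th class satisfies
\begin{equation}\label{eq:WL}
\lim_{n\to\infty}\ \lim_{N_s\to\infty}\ \|\widehat w_{n,N_s}-\wrb\|_{L^2(\D;L^2(\Omega))}=0
\quad\text{almost surely},
\end{equation}
where $\wrb$ is the RB--Galerkin solution. The proof bounds the excess loss by a term of order $N_s^{-1/2}$. Qiu, Dahmen and Chen \cite[Theorem~3]{QDC} obtain a nonasymptotic bound for a related reduced basis neural operator, again with an estimation term of order $N_s^{-1/2}$. See \cite{HKL,RWZ} for analyses of other operator networks. With an additive term of this kind, a finite training set guarantees only a finite accuracy, however good the network and the optimizer are. For holomorphic targets, rates that are exponential in a fractional power of $N_s$ are known for specially designed networks in which only the output layer is trained \cite{ABDM}.

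A different line of work shows that an analytic model with $P$ parameters is determined by $2P+1$ generic exact measurements \cite{Sontag,Amir}. Error estimates require a stable form of this statement. The closest result is due to Grohs and Tr\"odler \cite[Theorem~1.4]{GT}. They prove that $2P+1$ generic samples control the uniform distance between two $\tanh$ networks, and they deduce quasi-optimal recovery. The weights must stay in a compact set on which the realization map has a full-rank differential. This excludes vanishing weights, coalescing neurons and large weights, all of which occur in the usual approximations of smooth functions by such networks.

We prove stability without rank conditions or weight bounds, and use it to strengthen \eqref{eq:WL}. Our contributions are the following.
\begin{itemize}
\item \textbf{Stable sampling.} For networks whose hidden pre-activations are bounded on the training set, $2P+1$ random samples control uniform distances (Theorem~\ref{thm:stable}). This contains \cite[Theorem~1.4]{GT} and also covers GELU, the activation used in \cite{WL}. The sample size and the constant can be taken independent of $N$.
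\item \textbf{No Monte Carlo error.} Under the PDE hypotheses of \cite{WL}, the error of a trained network in this class is at most a constant times the sum of the best approximation error and the optimization tolerance. The bound holds in the energy norm at every parameter (Theorem~\ref{thm:cea}).
\item \textbf{One limit, with a doubly exponential rate.} For networks bounded on a complex neighborhood of $\D$, $P+2$ samples give H\"older stability with an exponent that is inverse polynomial in $P$. For polynomial parameter dependence, uniform accuracy $\varepsilon$ then requires only $O(\log\log(1/\varepsilon))$ samples (Theorem~\ref{thm:rate}).
\item \textbf{Neither limit.} For polynomial parameter dependence and a rational activation with clipped output, a fixed architecture and $P+2$ samples suffice for every accuracy (Theorem~\ref{thm:finite}). These classes satisfy the network hypotheses of \cite{WL}, and no other constraint is imposed.
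\end{itemize}
Each result uses more about the networks than \cite{WL} does. Section~\ref{sec:ex1} shows that some additional structure is necessary.

The proofs rely on several known ideas. We count sign patterns as Karpinski and Macintyre do \cite{KM}, and we use a long ghost sample as in \cite{KPW}. Smallness is propagated along rays as in \cite{BG}; see also \cite{NSV}. Degenerate weights are handled by division in the Bautin ideal, following Fran\c{c}oise and Yomdin \cite{FY}. Resolution of singularities plays a similar role in singular learning theory \cite{Wat}. The new steps are a quantitative sampling lemma at the identifiability threshold, and an induction over the layers that alternates this lemma with the division argument.

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:framework} defines the network classes. Section~\ref{sec:analysis} contains the convergence analysis. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses limitations.

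\section{Problem Setting}\label{sec:setting}

\subsection{Parametric PDEs}

Let $\D\subset\R^p$ be compact with positive volume, and let $\rho$ be the uniform probability measure on $\D$. After rescaling, $\D\subset Q:=[-1,1]^p$. Let $V_0$ be a Hilbert space with norm $\|\cdot\|_V$, continuously embedded in $L^2(\Omega)$. Once the Dirichlet data have been lifted, the problem is to find $w(\bk)\in V_0$ such that
\[
a(w(\bk),v;\bk)=\mathfrak F(\bk)[v]\qquad\forall v\in V_0 .
\]

\begin{assumption}\label{ass:pde}
The symmetric bilinear form $a(\cdot,\cdot;\bk)$ and the bounded functional $\mathfrak F(\bk)$ depend continuously on $\bk\in\D$. There are constants $0<a_*\le a^*$ with
$a_*\|v\|_V^2\le a(v,v;\bk)\le a^*\|v\|_V^2$ for all $v\in V_0$ and $\bk\in\D$. We set $\kappa:=a^*/a_*$.
\end{assumption}

\subsection{Reduced basis approximation}

Fix a $V$-orthonormal trunk $\Psi=[\psi_1,\dots,\psi_N]$ in $V_0$. Put $[\Arb(\bk)]_{ij}=a(\psi_j,\psi_i;\bk)$ and $[\Frb(\bk)]_i=\mathfrak F(\bk)[\psi_i]$. The RB--Galerkin solution is
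\[
\wrb=\Psi\bc_N,\qquad \bc_N(\bk)=\Arb(\bk)^{-1}\Frb(\bk).
\]
The spectrum of $\Arb(\bk)$ lies in $[a_*,a^*]$, and $\bc_N$ is continuous. For any coefficient map $\bc$,
\begin{equation}\label{eq:iso}
\|\Psi\bc(\bk)-\wrb(\bk)\|_V=\|\bc(\bk)-\bc_N(\bk)\|_2 .
\end{equation}
As in \cite{WL}, the trunk is given, and we do not study the error $w-\wrb$. The next assumption is used only where it is stated. It holds with $\nu=1$ for problems that are affine in $\bk$ on a box.

\begin{assumption}\label{ass:poly}
$\D=Q$, and the entries of $\Arb$ and $\Frb$ are polynomials in $\bk$ of degree at most $\nu$, where $\nu\ge1$.
\end{assumption}

\section{RB--DeepONet framework}\label{sec:framework}

Let $\bk_1,\bk_2,\dots$ be independent with law $\rho$, and let $S=(\bk_1,\dots,\bk_{N_s})$. For scalar or vector-valued $g$ we write
\[
\|g\|_{C(X)}=\sup_X\|g\|_2,\qquad
\|g\|_\rho^2=\int_\D\|g\|_2^2\,d\rho,\qquad
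\|g\|_S^2=\frac1{N_s}\sum_{j=1}^{N_s}\|g(\bk_j)\|_2^2 .
\]
For $0<r\le1$, let $Q_r=\{z\in\C^p:\operatorname{dist}(z_i,[-1,1])<r\text{ for all }i\}$.

\subsection{Branch networks}

The branch is a multilayer perceptron with $L\ge1$ hidden layers of widths $n_1,\dots,n_L$:
\[
\bu^1=W^1\bk+\mathbf b^1,\qquad
\bu^{l+1}=W^{l+1}\sigma(\bu^l)+\mathbf b^{l+1},\qquad
\bc_\theta=\bu^{L+1}\in\R^N .
\]
The vector $\theta\in\R^P$ collects all weights and biases. The components $u^l_i$ with $l\le L$ are the \emph{hidden pre-activations}. We write $P_1\le P$ for the number of parameters of the same architecture with a single output. It does not depend on $N$.

A \emph{Pfaffian chain} of length $R$ and degree $D$ on $\R^d$ is a list of real-analytic functions $\chi_1,\dots,\chi_R$ such that every first partial derivative of $\chi_i$ is a polynomial of degree at most $D$ in the coordinates and $\chi_1,\dots,\chi_i$.

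\begin{assumption}\label{ass:act}
The activation $\sigma$ is not a polynomial, and $\sigma(x)$ is a polynomial in $x$ and the members of a Pfaffian chain on $\R$.
\end{assumption}

Examples are GELU, $\tanh$, the logistic function, softplus, SiLU, and every nonpolynomial rational function without real poles. For GELU, $\sigma(x)=x\Phi(x)$ with $\Phi$ the normal distribution function, and the chain is $(e^{-x^2/2},\Phi)$. Assumptions~\ref{ass:pde} and~\ref{ass:act} are in force throughout. The symbol $C_\sigma$ denotes constants that depend only on $\sigma$.

For $B,M>0$ we consider three classes. None of them imposes an explicit bound on the weights.
\begin{itemize}
\item $\mathcal N_B$ consists of all $\bc_\theta$ with $\|u_i^l\|_S\le B$ for every hidden pre-activation.
\item $\mathcal H_{r,M}$ consists of all $\bc_\theta$ that extend holomorphically from $Q$ to $Q_r$ with $\|\bc_\theta\|_{C(Q_r)}\le M$.
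\item $\mathcal R_M$, for rational $\sigma$, consists of all $\Pi_M\circ\bc_\theta$. Here $\Pi_M$ is the projection onto the Euclidean ball of radius $M$.
\end{itemize}
Membership in $\mathcal N_B$ is checked by one forward pass over the training set. It is automatic under batch normalization \cite{IS} with statistics taken over $S$, provided each pair of scale and shift parameters has Euclidean norm at most $B$. Every bounded set of weights also gives a subset of some $\mathcal N_B$. As the widths grow, the classes $\mathcal R_M$ are nested, uniformly bounded, dense in the ball of radius $M$, and of finite pseudo-dimension, as required in \cite[Assumption~4.1]{WL}.

\subsection{Training and inference}

The loss of \cite{WL} is
\[
\mathcal L_S(\bc)=\frac1{N_s}\sum_{j=1}^{N_s}
\big\|\Arb(\bk_j)^{-1/2}\big(\Frb(\bk_j)-\Arb(\bk_j)\bc(\bk_j)\big)\big\|_2^2 .
\]
It satisfies $a_*\|\bc-\bc_N\|_S^2\le\mathcal L_S(\bc)\le a^*\|\bc-\bc_N\|_S^2$. We use nothing else about it, so the unweighted residual is also covered after a change of constants.

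For a class $\mathcal N$ and $\tau\ge0$, call $\widehat\bc\in\mathcal N$ a \emph{$\tau$-minimizer} if $\mathcal L_S(\widehat\bc)\le\inf_{\mathcal N}\mathcal L_S+a_*\tau^2$. The prediction is $\widehat w=\Psi\widehat\bc$. Every $\tau$-minimizer satisfies
\begin{equation}\label{eq:train}
\|\widehat\bc-\bc_N\|_S\le\sqrt\kappa\,\epsilon(\mathcal N)+\tau,
\qquad
\epsilon(\mathcal N):=\inf_{\bc\in\mathcal N}\|\bc-\bc_N\|_{C(\D)} .
\end{equation}

\subsection{Summary and comparison}

Table~\ref{tab:compare} places the results of Section~\ref{sec:analysis} next to the closest earlier ones.

\begin{table}[ht]
\centering\small
\caption{Guarantees for trained networks. The last two rows use Assumption~\ref{ass:poly}.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Networks & Samples & Guarantee\\
\midrule
\cite{WL} & bounded, finite pseudo-dim. & $N_s\to\infty$ & iterated limit, $L^2$\\
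\cite{QDC} & bounded, finite pseudo-dim. & finite & additive $N_s^{-1/2}$ term, $L^2$\\
\cite{GT} & compact full-rank weight set & $2P+1$ & quasi-optimal, uniform\\
\midrule
Theorem~\ref{thm:cea} & $\mathcal N_B$ & $2P_1+1$ & quasi-optimal, uniform\\
Theorem~\ref{thm:rate} & $\mathcal H_{r,M}$, growing depth & $P+2$ & $\exp(-e^{cN_s})$, uniform\\
Theorem~\ref{thm:finite} & $\mathcal R_M$, fixed size & $P+2$ & error $\to0$ as $\tau\to0$, $L^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence analysis of RB--DeepONet}\label{sec:analysis}

In view of \eqref{eq:iso} and \eqref{eq:train}, there are two tasks. We must bound the approximation error $\epsilon(\mathcal N)$, and we must pass from the sample to the whole parameter domain.

\subsection{Approximation error}

The constructions in this subsection are standard. We include them to check that they respect our constraints. The first is due to Mhaskar \cite{Mh}.

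\begin{lemma}\label{lem:poly}
Let $B>0$. Every real polynomial map of degree at most $m$ in $q$ variables is a limit, uniformly on compact subsets of $\C^q$, of networks with one hidden layer of width $\binom{q+m}{m}$. Their pre-activations converge in the same sense to a constant $b_0\in(-B,B)$.
\end{lemma}

\begin{proof}
Each derivative of $\sigma$ has at most countably many zeros. Choose $b_0\in(-B,B)$ with $\sigma^{(j)}(b_0)\ne0$ for all $j\ge0$, and extend $\sigma$ holomorphically near $b_0$. For a multi-index $\mu$ with $|\mu|\le m$, forward differences give
\[
z^\mu=\lim_{h\to0}\frac{1}{h^{|\mu|}\sigma^{(|\mu|)}(b_0)}
\sum_{\lambda\le\mu}(-1)^{|\mu-\lambda|}\binom\mu\lambda\,\sigma(b_0+h\,\lambda\cdot z),
\]
uniformly on compact sets. Only the neurons indexed by $|\lambda|\le m$ are used.
\end{proof}

Such layers can be placed side by side and composed, because consecutive affine maps merge into one. Unneeded neurons receive zero weights.

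\begin{proposition}\label{prop:approx}
\begin{enumerate}
\item[(i)] Let $e_m$ be the error of best uniform approximation of $\bc_N$ on $\D$ by polynomials of degree at most $m$, where $m\ge1$. If all widths are at least $\binom{p+m}m$, then $\epsilon(\mathcal N_B)\le e_m$ for every $B$ and every $S$.
\item[(ii)] Let Assumption~\ref{ass:poly} hold. Choose $r$ so small that $\sup_{Q_r}\|I-\Arb/a^*\|_2<1$, and let $M>2\|\bc_N\|_{C(Q_r)}$. If all widths equal $n:=\max\{\binom{p+\nu}\nu,14N^3\}$, then
\[
\epsilon(\mathcal H_{r,M})\le\epsilon_L:=\tfrac M2\exp(-2^{L-1}/\kappa).
\]
\item[(iii)] Let Assumption~\ref{ass:poly} hold, let $\sigma$ be rational, and let $M\ge2\|\bc_N\|_{C(Q)}$. Then $\epsilon(\mathcal R_M)=0$ if $L=3$ and all widths are at least $\max\{\binom{p+\nu N}p,C_\sigma N\}$. The same holds if $L=2N+1$ and all widths are at least $\max\{\binom{p+\nu}\nu,C_\sigma N^2\}$.
\end{enumerate}
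\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:poly} to the identity of $\R^p$ in the first $L-1$ layers, and to the polynomial in the last. The pre-activations are eventually bounded by $B$ on all of $Q$.

(ii) We sum the Neumann series by repeated squaring, as in \cite{KPRS}. Let $\mathbf R_0=I-\Arb/a^*$. Its norm is at most $1-1/\kappa$ on $Q$, so a suitable $r$ exists, and $\bc_N$ is holomorphic and bounded on $Q_r$. Put
\[
\mathbf x_0=\Frb/a^*,\qquad
\mathbf x_{j+1}=\mathbf x_j+\mathbf R_j\mathbf x_j,\qquad
\mathbf R_{j+1}=\mathbf R_j^2 .
\]
Then $\mathbf x_{L-1}=(I-\mathbf R_0^{2^{L-1}})\bc_N$. Hence $\|\mathbf x_{L-1}-\bc_N\|_{C(Q)}\le\epsilon_L$ and $\|\mathbf x_{L-1}\|_{C(Q_r)}<M$. The first layer produces $(\mathbf R_0,\mathbf x_0)$. Each further step needs $N^3+N^2$ products, with six neurons each, and $N$ identities, with two neurons each. By Lemma~\ref{lem:poly}, $\mathbf x_{L-1}$ is a uniform limit on $Q_r$ of networks that are holomorphic there. These networks eventually lie in $\mathcal H_{r,M}$.

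(iii) As $x\to\infty$ we have $\sigma(x)=q(x)+\gamma x^{-j}+O(x^{-j-1})$, for some polynomial $q$, some $\gamma\neq0$ and some $j\ge1$. Therefore
\begin{equation}\label{eq:div}
\frac yz=\lim_{T\to\infty}\gamma^{-1}T^jyz^{j-1}\big(\sigma(Tz)-q(Tz)\big),
\end{equation}
uniformly on compact subsets of $\{z>0\}$. A division thus takes two layers. The first computes $\sigma(Tz)$ and passes on its inputs. The second evaluates a polynomial of bounded degree.

For $L=3$, the first layer produces $\operatorname{adj}(\Arb)\Frb$ and $\det\Arb>0$, which have degree at most $\nu N$. The other two layers divide. For $L=2N+1$, the first layer produces $[\Arb\,|\,\Frb]$, and we apply Gauss--Jordan elimination. The pivots are positive and continuous on $Q$. In one step, each new entry has the form $y/z$ or $x-yy'/z$, where $z$ is the pivot. So each of the $N$ steps takes two layers of width $C_\sigma N^2$. In both cases $\bc_N$ is a uniform limit of networks on $Q$, and applying $\Pi_M$ does not increase the error.
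\end{proof}

\subsection{Generalization error}

A \emph{scalar network of depth $l$} is a function $b+\mathbf w^\top\sigma(\bu^l)$ if $1\le l\le L$, and an affine function of $\bk$ if $l=0$. Its weights are arbitrary. We consider the set systems
\begin{align*}
\mathcal S_l&=\big\{\{\bk\in\D:|v(\bk)-v'(\bk)|\le t\}:\ v,v'\text{ scalar networks of depth }l,\ t>0\big\},\\
\mathcal S_*&=\big\{\{\bk\in\D:\|\bc_\theta(\bk)-\bc_N(\bk)\|_2\le t\}:\ \theta\in\R^P,\ t>0\big\}.
\end{align*}
Their members have the form $E_\vartheta=\{\bk\in\D:f(\vartheta,\bk)\le0\}$ with $\vartheta\in\R^d$. For $\mathcal S_l$ we absorb $t$ into the output weights and take $f=(v-v')^2-1$ and $d=2P_1$, with unused coordinates if $l<L$. For $\mathcal S_*$ we take $f=\|\bc_\theta-\bc_N\|_2^2-t^2$ and $d=P+1$.

\begin{lemma}[Growth function; cf.\ \cite{KM}]\label{lem:growth}
For each of these systems and any $m\ge d$ points $\bk_1,\dots,\bk_m\in\D$, there are at most $e^{C_\sigma d^4}m^d$ index sets of the form $\{j:\bk_j\in E_\vartheta\}$, $\vartheta\in\R^d$.
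\end{lemma}

\begin{proof}
We use two published bounds. The first is \cite[Theorem~7.6]{AB}. Suppose that $f$ is smooth in $\vartheta$, and that every set
\begin{equation}\label{eq:level}
\{\vartheta\in\R^d:f(\vartheta,\bk'_i)=y_i,\ i=1,\dots,j\},\qquad j\le d,\ \bk'_i\in\D,\ y_i\in\R,
\end{equation}
has at most $K$ connected components. Then there are at most $K(em/d)^d$ index sets. The second is Khovanskii's bound \cite[Corollary~3.3]{GV}. Consider a Pfaffian chain of length $R$ and degree $D$ on $\R^d$, and finitely many polynomials of degree at most $D$ in the coordinates and the chain. Their common zero set has at most $2^{R^2+1}(4dD)^{d+R}$ components.

Fix the points in \eqref{eq:level}. The values $\bc_N(\bk'_i)$ are then constants. List the functions $\vartheta\mapsto\chi(u(\bk'_i))$, where $\chi$ runs through the chain of $\sigma$ and $u$ through the hidden pre-activations, in order of increasing layer. The list has length $R\le C_\sigma d^2$. By induction on $l$, a pre-activation of layer $l$ and its first derivatives in $\vartheta$ are polynomials of degree at most $C_\sigma^{\,l}$ in $\vartheta$ and the listed functions of earlier layers. By the chain rule the list is a Pfaffian chain, and we may take $D\le C_\sigma^{L+1}$. Since $L\le d$, we obtain $\log K\le C_\sigma d^4$.
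\end{proof}

The next lemma says that $d+1$ random points are unlikely to lie together in a set $E_\vartheta$ of very small measure.

\begin{lemma}[Sampling]\label{lem:sample}
Fix one of the systems above. Let $N_s\ge d+1$, $\delta\in(0,1)$ and $\beta=\delta e^{-C_\sigma d^4}$, with $C_\sigma$ sufficiently large. With probability at least $1-\delta$, every set $E$ of the system satisfies
\begin{equation}\label{eq:sample}
\#\{j\le N_s:\bk_j\notin E\}<\frac{N_s}{4(d+1)}\quad\Longrightarrow\quad\rho(E)>\beta .
\end{equation}
With probability one, the same holds for all sufficiently large $N_s$.
\end{lemma}

\begin{proof}
Let $s=d+1$, and let $J\ge2$ be an integer. Call an $s$-tuple \emph{bad} if it lies in some $E_\vartheta$ with $\rho(E_\vartheta)\le1/J$. Let $q$ be the probability of this event. The events in this proof are projections of Borel sets, so they are measurable for the completed product measure.

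Draw $m=Js$ independent points. For $I\subset\{1,\dots,m\}$ with $|I|=s$, let $A_I$ be the event that $I=\{j:\bk_j\in E_\vartheta\}$ for some $\vartheta$. These events are equally likely, and at most $e^{C_\sigma d^4}m^d$ of them occur at once. Since $\binom ms\ge J^s$,
\[
\mathbb P(A_{\{1,\dots,s\}})\le e^{C_\sigma d^4}(Js)^dJ^{-s}=e^{C_\sigma d^4}s^d/J .
\]
Suppose the first $s$ points form a bad tuple, and fix a set $E_\vartheta$ that witnesses this. The other points all avoid it with probability at least $(1-1/J)^{(J-1)s}\ge e^{-s}$. By Fubini's theorem, $\mathbb P(A_{\{1,\dots,s\}})\ge qe^{-s}$. Thus $q\le e^{s+C_\sigma d^4}s^d/J$. After enlarging the constant in $\beta$, we can choose $J\le1/\beta$ with $q\le\delta/2$.

Now form $\lfloor N_s/s\rfloor$ disjoint consecutive blocks of $s$ samples. By Markov's inequality, with probability at least $1-\delta$, at most half of them are bad. By the strong law of large numbers, this also holds almost surely for all large $N_s$. In that case at least $N_s/(4s)$ blocks are not bad. A set $E$ as in \eqref{eq:sample} contains one of these blocks entirely, so $\rho(E)>1/J\ge\beta$.
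\end{proof}

We shall use \eqref{eq:sample} in the following form, which results from Chebyshev's inequality. If $E=\{\bk\in\D:\|g(\bk)\|_2\le t\}$ belongs to the system, then
\begin{equation}\label{eq:sublevel}
t>2\sqrt{d+1}\,\|g\|_S\quad\Longrightarrow\quad\rho(E)>\beta .
\end{equation}
The measure $\beta$ is very small, but for holomorphic $g$ only its logarithm matters.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
There is $c_r\in(0,1]$, depending only on $r$, with the following property. Let $g:Q_r\to\C^N$ be holomorphic with $\|g\|_{C(Q_r)}\le H$, and suppose $\rho(\|g\|_2\le t)>\beta$ for some $t>0$. Then
\[
\|g\|_{C(Q)}\le H^{1-\alpha}t^\alpha
\qquad\text{whenever}\quad
0<\alpha\le c_r\Big/\log\frac{4ep\,|Q|}{\beta\,|\D|}.
\]
\end{lemma}

\begin{proof}
We may assume $H=1$ and $t<1$. Let $E=\{\bk\in Q:\|g(\bk)\|_2\le t\}$, and fix $\bk\in Q$. For a unit vector $\omega$, let $R(\omega)$ be the largest $R\ge0$ with $\bk+R\omega\in Q$. Put $X_\omega=\{x\in[0,1]:\bk+xR(\omega)\omega\in E\}$. Polar coordinates give
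\[
\beta|\D|<|E|\le\int R(\omega)^p|X_\omega|\,d\omega\le p\,|Q|\sup_\omega|X_\omega| .
\]
Choose $\omega$ so that the compact set $X=X_\omega$ has length $\lambda\ge\beta|\D|/(p|Q|)$.

Let $\mathcal O=\{\zeta\in\C:\operatorname{dist}(\zeta,[0,1])<r/2\}$. For a unit vector $\xi\in\C^N$, the function $\phi(\zeta)=\xi^*g(\bk+\zeta R(\omega)\omega)$ is holomorphic on $\mathcal O$. It satisfies $|\phi|\le1$ on $\mathcal O$ and $|\phi|\le t$ on $X$. We must show $|\phi(0)|\le t^\alpha$. This is clear if $0\in X$.

Let $G$ be the Green function of $\mathcal O$, and put $c_r=\min\{1,\inf_{x\in[0,1]}G(0,x)\}>0$. Since $\mathcal O$ has diameter at most $2$, we have $G(\zeta,x)\le\log(2/|\zeta-x|)$. The potential $U(\zeta)=\lambda^{-1}\int_XG(\zeta,x)\,dx$ is continuous, harmonic off $X$, and zero on $\partial\mathcal O$. Moreover,
\[
U(0)\ge c_r,\qquad
U\le\frac1\lambda\int_{-\lambda/2}^{\lambda/2}\log\frac2{|x|}\,dx=\log\frac{4e}\lambda .
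\]
The maximum principle on $\mathcal O\setminus X$ gives $\log|\phi|\le U\log t/\log(4e/\lambda)$. Evaluating at $0$ completes the proof.
\end{proof}

To obtain a Lipschitz estimate, we apply this lemma to $g/\|g\|_{C(Q)}$. We therefore need a complex bound that survives normalization, even when there is almost complete cancellation in $g$.

\begin{definition}
A set $\K\subset C(Q)$ is an \emph{analytic family} if it is contained in a finite union of sets $\{f(y,\cdot):y\in Y\}$, where $Y\subset\R^m$ is compact and $f$ is real-analytic near $Y\times Q$. The dimension $m$ is arbitrary. We write $\K^\circ=\{g/\|g\|_{C(Q)}:0\neq g\in\K\}$.
\end{definition}

Analytic families are preserved under sums, under multiplication by scalars from a bounded set, and under composition with $\sigma$. The closure of an analytic family in $C(Q)$ is a compact analytic family. By compactness of $Y\times Q$, there are $r$ and $H$ such that every member extends holomorphically to $Q_r$ with bound $H$.

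\begin{lemma}[Normalization]\label{lem:normal}
If $\K$ is an analytic family, then so is $\K^\circ$.
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $f(y,\cdot)$ for real $y$ near a fixed $y_0\in Y$. The function $f$ has a bounded holomorphic extension to the product of a complex neighborhood $\Delta_0$ of $y_0$ and a Bernstein polyellipse. Expand it in tensor Chebyshev polynomials:
\[
f(y,\bk)=\sum_{\mu\in\mathbb N_0^p}a_\mu(y)T_\mu(\bk),\qquad
\sup_{\Delta_0}|a_\mu|\le C\varrho^{-|\mu|}\quad\text{for some }\varrho>1 .
\]
The $a_\mu$ are holomorphic. For real $y$ they are real, and their integral formula gives
\begin{equation}\label{eq:cheb}
|a_\mu(y)|\le2^p\|f(y,\cdot)\|_{C(Q)} .
\end{equation}
The ring of holomorphic germs at $y_0$ is Noetherian. So finitely many coefficients $a_{\mu_1},\dots,a_{\mu_J}$ generate the ideal $\mathcal I$ generated by all of them.

We use Cartan's division theorem with bounds \cite[Section~II.D]{GR}. It provides a neighborhood $\Delta\subset\Delta_0$ of $y_0$ and a constant $C'$ with the following property. Every bounded holomorphic function $a$ on $\Delta_0$ whose germ lies in $\mathcal I$ can be written on $\Delta$ as $\sum_jh_ja_{\mu_j}$, with $h_j$ holomorphic and $\sup_\Delta|h_j|\le C'\sup_{\Delta_0}|a|$.

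Thus $a_\mu=\sum_jh_{\mu j}a_{\mu_j}$ with $|h_{\mu j}|\le CC'\varrho^{-|\mu|}$ on $\Delta$. The series $f_j(y,z)=\sum_\mu h_{\mu j}(y)T_\mu(z)$ converge uniformly on the product of $\Delta$ and a smaller polyellipse. For real $y\in\Delta$ with $f(y,\cdot)\ne0$, we get
\[
\frac{f(y,\bk)}{\|f(y,\cdot)\|_{C(Q)}}=\sum_{j=1}^J\eta_j\operatorname{Re}f_j(y,\bk),
\qquad \eta_j=\frac{a_{\mu_j}(y)}{\|f(y,\cdot)\|_{C(Q)}} .
\]
By \eqref{eq:cheb}, $|\eta_j|\le2^p$. Now regard $\eta\in[-2^p,2^p]^J$ as a free parameter, and let $y$ range over a compact real neighborhood of $y_0$ in $\Delta$. The right-hand sides then form an analytic family.
\end{proof}

This proof increases the number of parameters of the family. That does no harm, because the sample size is fixed by Lemma~\ref{lem:sample}, which counts only network weights.

\begin{theorem}[Stable sampling]\label{thm:stable}
Let $B>0$ and $\delta\in(0,1)$. There is $\Lambda\ge1$, depending only on $\sigma$, $\D$, the hidden widths, $B$ and $\delta$, such that the following holds for each $N_s\ge2P_1+1$. On an event of probability at least $1-\delta$ that does not depend on $B$ or $N$,
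\begin{equation}\label{eq:stable}
\|\bc-\bc'\|_{C(Q)}\le\Lambda\|\bc-\bc'\|_S\qquad\forall\,\bc,\bc'\in\mathcal N_B .
\end{equation}
Moreover, with probability one, for all $N_s$ beyond a threshold independent of $N$,
\begin{equation}\label{eq:stable2}
\|\bc-\bc'\|_\rho\le2\|\bc-\bc'\|_S\qquad\forall\,\bc,\bc'\in\mathcal N_B .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} to $\mathcal S_0,\dots,\mathcal S_L$, each with failure probability $\delta/(L+1)$. We work on the event where all its conclusions hold.

\emph{Step 1: one analytic family.} Let $\K$ be an analytic family. By Lemma~\ref{lem:normal}, the members of $\K^\circ$ are bounded by some $H\ge1$ on some $Q_r$. Take $\alpha$ from Lemma~\ref{lem:prop} and set $\Lambda(\K)=2\sqrt{2P_1+1}\,H^{(1-\alpha)/\alpha}$. This number does not depend on the sample. We claim that
\begin{equation}\label{eq:one}
\|g\|_{C(Q)}\le\Lambda(\K)\|g\|_S
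\end{equation}
whenever $g$ is both a scalar multiple of a member of $\K$ and a difference of two scalar networks of the same depth.

Both properties are invariant under scaling, so we may assume $g\in\K^\circ$. By \eqref{eq:sublevel} and Lemma~\ref{lem:prop}, we have $1\le H^{1-\alpha}t^\alpha$ for every $t>2\sqrt{2P_1+1}\,\|g\|_S$. This is \eqref{eq:one}.

\emph{Step 2: induction over the layers.} Let $\K_0$ be the set of affine functions with coefficients in $[-1,1]$. For $l=1,\dots,L$ define
\begin{align*}
\mathcal U_l&=\{\eta g:\ g\in\K_{l-1}^\circ,\ |\eta|\le B\Lambda(\K_{l-1})\},\\
\K_l&=\Big\{b+\sum_{i=1}^{n_l}w_i\,\sigma(u_i):\ u_i\in\mathcal U_l,\ |b|\le1,\ |w_i|\le1\Big\}.
\end{align*}
These sets do not depend on the sample. By Lemma~\ref{lem:normal} and induction, they are analytic families.

Consider a network whose hidden pre-activations satisfy $\|u_i^l\|_S\le B$. Suppose each $u_i^l$ is a multiple of a member of $\K_{l-1}$, as is true for $l=1$. Since $u_i^l$ is a scalar network of depth $l-1$, \eqref{eq:one} gives $\|u_i^l\|_{C(Q)}\le B\Lambda(\K_{l-1})$. Hence $u_i^l\in\mathcal U_l$. It follows that every affine function of $\sigma(\bu^l)$, and in particular each $u_i^{l+1}$, is a multiple of a member of $\K_l$. By induction, $u_i^L\in\mathcal U_L$ for all $i$.

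\emph{Step 3: the output layer.} Let $\K=\K_L-\K_L$, let $\bc,\bc'\in\mathcal N_B$, and let $\xi\in\R^N$ be a unit vector. Scaling both output layers by the same small factor shows that $\xi^\top(\bc-\bc')$ is a multiple of a member of $\K$. By \eqref{eq:one},
\[
|\xi^\top(\bc-\bc')(\bk)|\le\Lambda(\K)\|\bc-\bc'\|_S\qquad\forall\,\bk\in Q .
\]
Taking the supremum over $\xi$ proves \eqref{eq:stable}.

\emph{Step 4: large samples.} Almost surely, the event used above holds for all large $N_s$. The closure of $\K^\circ$ is compact and consists of nonzero analytic functions. Since $|\D|>0$, the norm $\|g\|_\rho$ has a positive minimum on it. The strong law of large numbers, applied to finite nets, shows that almost surely $\|g\|_S\to\|g\|_\rho$ uniformly on $\K^\circ$. So eventually $\|g\|_\rho\le2\|g\|_S$ for all multiples $g$ of members of $\K$. Summing the squares over the components of $\bc-\bc'$ gives \eqref{eq:stable2}.
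\end{proof}

\subsection{Convergence to the RB solution}

We can now state the strengthened forms of \eqref{eq:WL}. The first requires only continuous parameter dependence.

\begin{theorem}[Quasi-optimality of RB--DeepONet]\label{thm:cea}
Let $N_s\ge2P_1+1$, and let $\Lambda$ be as in Theorem~\ref{thm:stable}. With probability at least $1-\delta$, every $\tau$-minimizer over $\mathcal N_B$ satisfies
\begin{equation}\label{eq:cea}
\sup_{\bk\in\D}\|\widehat w(\bk)-\wrb(\bk)\|_V\le\Lambda\big(3\sqrt\kappa\,\epsilon(\mathcal N_B)+\tau\big).
\end{equation}
With probability one, for all $N_s$ beyond a finite threshold, every $\tau$-minimizer satisfies
\begin{equation}\label{eq:cea2}
\|\widehat w-\wrb\|_{L^2(\D;V)}\le5\sqrt\kappa\,\epsilon(\mathcal N_B)+2\tau .
\end{equation}
The events, the constant $\Lambda$ and the threshold do not depend on the PDE, the trunk or $\tau$.
\end{theorem}

\begin{proof}
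Let $\bc\in\mathcal N_B$ and $\eta=\|\bc-\bc_N\|_{C(\D)}$. By \eqref{eq:train}, $\|\widehat\bc-\bc\|_S\le\sqrt\kappa\,\epsilon(\mathcal N_B)+\tau+\eta$. Hence \eqref{eq:stable} gives
\[
\|\widehat\bc-\bc_N\|_{C(\D)}\le\eta+\Lambda\big(\sqrt\kappa\,\epsilon(\mathcal N_B)+\tau+\eta\big).
\]
Take the infimum over $\bc$, and use \eqref{eq:iso} and $\Lambda,\kappa\ge1$. This proves \eqref{eq:cea}. The same argument with \eqref{eq:stable2} proves \eqref{eq:cea2}.
\end{proof}

By Proposition~\ref{prop:approx}(i) and the Weierstrass theorem, $\epsilon(\mathcal N_B)\to0$ uniformly in $S$ as the widths grow. So \eqref{eq:cea2} gives the convergence \eqref{eq:WL} for these classes, in a stronger norm, with the inner limit replaced by a finite sample size. The next result makes the sample size and the rate explicit.

\begin{theorem}[Doubly exponential convergence]\label{thm:rate}
Let $\D=Q$, and suppose $\bc_N$ extends holomorphically to $Q_r$ with bound $M$. Let $N_s\ge P+2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\bc\in\mathcal H_{r,M}$ satisfies
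\begin{equation}\label{eq:holder}
\|\bc-\bc_N\|_{C(Q)}\le4M\Big(\frac{\|\bc-\bc_N\|_S}{M}\Big)^{\alpha},
\qquad
\alpha=\frac1{C\,(P^4+\log(1/\delta))},
\end{equation}
where $C\ge1$ depends only on $\sigma$ and $r$.

In the setting of Proposition~\ref{prop:approx}(ii), take $N_s=P+2$ and $\tau\le\epsilon_L$. Then with probability one, for all sufficiently large $L$, every $\tau$-minimizer over $\mathcal H_{r,M}$ satisfies
\begin{equation}\label{eq:double}
\sup_{\bk\in\D}\|\widehat w(\bk)-\wrb(\bk)\|_V\le\exp\big(-e^{N_s/(18n^2)}\big).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sample} to $\mathcal S_*$, and Lemma~\ref{lem:prop} to $g=\bc-\bc_N$ with $H=2M$. Since $p\le P$, the stated $\alpha$ is admissible for a suitable $C$. Letting $t$ decrease to $2\sqrt{P+2}\,\|g\|_S$ in \eqref{eq:sublevel} gives
\[
\|g\|_{C(Q)}\le2M\big(\sqrt{P+2}\,\|g\|_S/M\big)^\alpha .
\]
As $(P+2)^{\alpha/2}\le2$, this proves \eqref{eq:holder}.

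For the second part, \eqref{eq:train} gives $\|\widehat\bc-\bc_N\|_S\le2\sqrt\kappa\,\epsilon_L$. By \eqref{eq:holder} and \eqref{eq:iso}, the uniform error is at most $4M\sqrt\kappa\exp(-\alpha2^{L-1}/\kappa)$. Take $\delta=L^{-2}$. By the Borel--Cantelli lemma, this bound holds almost surely for all large $L$. We have
\[
N_s\le(L+1)n(n+1)+2\le6Ln^2,
\]
so $1/\alpha=O(L^4)$. The bound is therefore eventually at most $\exp(-2^{L/2})$. Finally, $2^{L/2}\ge e^{L/3}\ge e^{N_s/(18n^2)}$.
\end{proof}

For rational activations the complex bound is not needed, and the architecture can stay fixed.

\begin{theorem}[Convergence at fixed network and sample size]\label{thm:finite}
Let Assumption~\ref{ass:poly} hold, and let $M\ge2\|\bc_N\|_{C(Q)}$. Let $\sigma$ be rational, with numerator and denominator of degree at most $d_\sigma$. Put $D=(d_\sigma\max_ln_l)^L+\nu N$, and let $N_s\ge P+2$. With probability at least $1-\delta$, every $\bc\in\mathcal R_M$ satisfies
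\begin{equation}\label{eq:rat}
\|\Psi\bc-\wrb\|_{L^2(\D;V)}^2\le\frac{e^{C_\sigma P^4}}{\delta}\,M^2\Big(\frac{\|\bc-\bc_N\|_S}{M}\Big)^{1/D}.
\end{equation}
In particular, fix an architecture with $\epsilon(\mathcal R_M)=0$, such as one from Proposition~\ref{prop:approx}(iii), and fix $N_s=P+2$. Then with probability one, every sequence $\bc^{(i)}$ that minimizes $\mathcal L_S$ over $\mathcal R_M$ satisfies
\[
\lim_{i\to\infty}\|\Psi\bc^{(i)}-\wrb\|_{L^2(\D;V)}=0 .
\]
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:sample} for $\mathcal S_*$. Let $\bc=\Pi_M\circ\bc_\theta$, $g=\bc_\theta-\bc_N$ and $\widetilde g=\bc-\bc_N$. Then $\|\widetilde g\|_2\le\min\{\|g\|_2,2M\}$ pointwise. We claim that for every $t>2\sqrt{P+2}\,\|\widetilde g\|_S$,
\begin{equation}\label{eq:ratclaim}
\|\widetilde g\|_\rho^2\le\frac{32p^2}\beta\,(2M)^2\Big(\frac t{2M}\Big)^{1/D}.
\end{equation}
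This is trivial for $t\ge M/2$, so let $t<M/2$. At a point where either $\|g\|_2\le t$ or $\|\widetilde g\|_2\le t$, the projection $\Pi_M$ is inactive. Thus
\[
E:=\{\|\widetilde g\|_2\le t\}=\{\|g\|_2\le t\}\in\mathcal S_*,
\]
and $\rho(E)>\beta$ by \eqref{eq:sublevel}.

Write the pre-activations of each layer over a common denominator without real zeros. Passing through layer $l$ multiplies the largest degree by at most $d_\sigma n_l$. Together with Cramer's rule for $\bc_N$, this gives $\|g\|_2^2=f_1/f_2$. Here $f_1\ge0$ and $f_2>0$ on $Q$ are polynomials of degree at most $2D$. We normalize so that $\|f_2\|_{C(Q)}=1$.

The inequality of Brudnyi and Ganzburg \cite{BG} states that a polynomial $f$ of degree at most $m$ satisfies
\[
\|f\|_{C(Q)}\le\big(4p/\rho(X)\big)^m\sup_X|f|
\]
for every $X\subset Q$ of positive measure. Since $f_1\le t^2$ on $E$, we get $f_1\le(4p/\beta)^{2D}t^2$ on $Q$. On $X_\lambda=\{\|g\|_2>\lambda\}$ we then have $f_2\le(4p/\beta)^{2D}(t/\lambda)^2$. Applying the inequality to $f_2$ yields
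\[
\rho(X_\lambda)\le\frac{16p^2}\beta\Big(\frac t\lambda\Big)^{1/D}.
\]
Now \eqref{eq:ratclaim} follows from $\|\widetilde g\|_\rho^2\le\int_0^{2M}2\lambda\,\rho(X_\lambda)\,d\lambda$. Letting $t$ decrease to its lower bound and enlarging $C_\sigma$ proves \eqref{eq:rat}.

If $\epsilon(\mathcal R_M)=0$, then $\inf_{\mathcal R_M}\mathcal L_S=0$. So $\|\bc^{(i)}-\bc_N\|_S\to0$ along every minimizing sequence. Almost surely \eqref{eq:rat} holds for some $\delta>0$, which gives the last assertion.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $\D=Q$. For any sample, some open subinterval $I$ of $[-1,1]$ of length $2/(N_s+1)$ contains no first coordinate of a sample point.

\subsection{Example 1: Bounded outputs are not enough}\label{sec:ex1}

Let $N=1$ and $\Arb=\Frb=1$, so that $\bc_N\equiv1$. Consider GELU networks with one hidden layer of width at least three that are bounded by $2$ on $Q$. These classes satisfy the hypotheses of \cite{WL}, and their approximation error is zero.

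Let $h(k_1)$ be the hat function of height $1/2$ on $I$. Since $\sigma(Tx)/T\to\max\{x,0\}$ uniformly as $T\to\infty$, the function $1+h$ is a uniform limit of such networks. They form a minimizing sequence, because $h$ vanishes on the sample. Yet
\[
\|h\|_{C(Q)}=\tfrac12,\qquad \|h\|_\rho^2=\frac1{12(N_s+1)} .
\]
In the generality of \cite{WL}, therefore, uniform convergence fails, and no bound valid for all minimizing sequences can decay faster than $N_s^{-1/2}$.

\subsection{Example 2: The sample size and the constant $\Lambda$}

Let $N=1$, $L=1$ and $n_1=\binom{p+m}m$. By Lemma~\ref{lem:poly}, \eqref{eq:stable} extends to all polynomials of degree at most $m$. This forces $N_s\ge n_1=(P_1-1)/(p+2)$. For fixed $p$, a sample size linear in $P_1$ is thus necessary for these architectures.

Now take width three and depth $L$, and let $x_0$ be the midpoint of $I$. By Lemma~\ref{lem:poly} and repeated squaring,
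\[
g(\bk)=\big(1-(k_1-x_0)^2/4\big)^{2^{L-1}}
\]
lies in the closure of $\mathcal N_B$. It satisfies $\|g\|_{C(Q)}=1$ and $\|g\|_S\le\exp(-2^{L-3}/(N_s+1)^2)$. Taking $N_s=2P_1+1$ shows that $\Lambda\ge\exp(2^{L-3}/(2P_1+2)^2)$. So $\Lambda$ cannot be polynomial in the depth.

\subsection{Example 3: Steady heat conduction}

The first benchmark of \cite{WL} has one conductivity parameter, one flux parameter and three basis functions. Thus $p=2$, $\nu=1$ and $N=3$. Take $\sigma(x)=1/(1+x^2)$, for which \eqref{eq:div} reads $y/z=\lim_{T\to\infty}T^2yz\,\sigma(Tz)$. The three-layer construction in Proposition~\ref{prop:approx}(iii) has widths $(10,9,60)$, so $P=912$. By Theorem~\ref{thm:finite}, $914$ random parameters almost surely suffice for every mean-square accuracy.

\section{Conclusions and future work}\label{sec:conclusion}

For the three network classes studied here, residual training has no additive statistical error once the number of samples exceeds about $P$ or $2P$. Bounded pre-activations give a C\'ea-type estimate for every continuously parametrized coercive problem. For polynomial parameter dependence, a complex bound turns \eqref{eq:WL} into a single limit with a doubly exponential rate, and a rational activation removes both limits.

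The results have limitations. The constant $\Lambda$ and the threshold in \eqref{eq:cea2} come from compactness and are not explicit. In particular, \eqref{eq:cea} alone does not give convergence for growing networks with $N_s=2P_1+1$. The constants in Theorems~\ref{thm:rate} and~\ref{thm:finite} are explicit but large, and membership in $\mathcal H_{r,M}$ cannot be checked on the training set. We work in exact arithmetic, and the approximating networks have large weights. Like \cite{WL}, we do not prove that a particular optimizer reaches the tolerance $\tau$. Effective bounds for $\Lambda$ at fixed depth, and estimates that account for finite precision, remain open.

\end{document}
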